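# Open Sets of False Convergence for Newton's Method and a Bilevel Descent Scheme with Strictly Convex Polynomial Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, the limits of a descent scheme of Khatana and Panda for bilevel programming are studied. The scheme combines Newton directions, Armijo backtracking and a projection onto nearly active constraints. For every backtracking factor, we construct a strictly convex polynomial in three variables on which Newton's method with Armijo backtracking converges to a nonstationary point from a nonempty open set of initial points. The Hessian is positive definite everywhere except at that point. Three variables are necessary: in two variables, the Newton–Armijo iteration, whenever it is defined, minimizes every strictly convex real analytic function with bounded level sets, also over a closed convex set. The projection step makes the bilevel scheme fail from an open set already with two upper level variables and a quartic objective. Thus the convergence theorem stated for the scheme is false under strict convexity alone, even for polynomial data and almost every initial point.

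**Keywords** Bilevel programming problems · Newton's method · Armijo condition · Convex polynomials · False convergence

**Mathematics Subject Classification** 65K10, 90C25, 90C26, 90C53

## 1 Introduction

A bilevel programming problem with a quadratic lower level and linear coupling constraints has the form

$$(CQBP)\qquad \min_{x\in\mathbb R^n} F(x,y)\quad\text{subject to}\quad G(x,y)\le 0,\quad y\in\operatorname*{argmin}_{y'\in\mathbb R^m}\{Q(x,y')\mid g(x,y')\le 0\},$$

where $G$ and $g$ are affine and $Q$ is quadratic. Its feasible points are called rational points. Khatana and Panda [7] study this problem under the following assumptions.

(a) $F$ is strictly convex and of class $C^2$.

(b) $\nabla^2_{yy}Q$ is positive definite.

(c) At rational points, the active lower level constraints have linearly independent $y$-gradients.

They also require the set of feasible $x$ to be connected. Their scheme minimizes the second order Taylor model of $F$ on a polyhedral piece of the feasible set and takes an Armijo step. A projection step, adapted from the $\delta$-active search of Zhang et al. [13], is included to obtain global convergence. Theorem 3.5 of [7] states that, if the initial level set of $F$ is bounded, every accumulation point satisfies a sufficient condition for a strict local minimum.

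Assumption (a) allows the Hessian to be singular, so this statement goes beyond the textbook theory of Newton's method (see Nocedal and Wright [12]). Byrd et al. [3] study false convergence at singular points. Mascarenhas [9, 10] shows that Newton's method with Wolfe steps can fail, and that its iterates can converge to a nonstationary point. The closest earlier work is by Jarre and Toint [6]. They give two strictly convex $C^2$ functions with false convergence, one for a Wolfe line search and one for exact line search. Bolte and Pauwels [2] construct smooth convex counterexamples for many methods, including the Newton flow. Nonconvex polynomial counterexamples for the BFGS method are due to Dai [4] and Mascarenhas [11].

These works leave two natural ways of saving the statement of [7]. One may restrict $F$ to polynomials, as in the worked examples of [7], or one may ask for convergence from almost every initial point only. We show that even both restrictions together are insufficient. The results are as follows.

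- For every backtracking factor $\beta\in(0,1)$ there is a coercive polynomial on $\mathbb R^3$ whose Hessian is positive definite except at one nonstationary point. For every Armijo constant $\delta\in(0,1)$, Newton's method converges to this point from a nonempty open set (Theorem 3.1). Hence the scheme of [7] can fail without meeting any constraint (Corollary 3.1).
- In at most two variables, the Newton–Armijo iteration over a closed convex set, whenever it is defined, converges to the minimizer of every strictly convex real analytic function with a bounded initial level set (Theorem 3.2). So three is the least possible dimension in Theorem 3.1, even for a single initial point.
- The projection step makes the scheme of [7] fail from an open set for an explicit quartic problem with two upper level variables, for all values of its parameters (Theorem 4.1).

To our knowledge, the literature contains no example of false convergence of Newton's method with Armijo backtracking from an open set for a convex polynomial, or for a convex analytic function, in any dimension. Building a counterexample around a cycle and fitting a polynomial to it are established ideas [4, 9, 11]. The difficulty here is to make the cycle attracting while keeping the polynomial convex.

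Section 2 recalls the scheme. Section 3 contains the construction and the convergence theorem, and Section 4 treats the projection step.

## 2 Preliminaries

Fix $\beta,\delta\in(0,1)$. In [7] it is further assumed that $\delta<\beta$.

**Definition 2.1** *Let $f$ be a convex $C^2$ function and $C\subseteq\mathbb R^n$ a closed convex set. A Newton–Armijo sequence for $f$ on $C$ starts at $x^0\in C$ and satisfies $x^{k+1}=x^k+\alpha_kd^k$, where*

$$d^k\in\operatorname*{argmin}_d\{\nabla f(x^k)^Td+\tfrac12d^T\nabla^2f(x^k)d\mid x^k+d\in C\},\tag{1}$$

*and $\alpha_k$ is the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with*

$$A(\alpha):=f(x^k+\alpha d^k)-f(x^k)-\delta\alpha\nabla f(x^k)^Td^k\le0.\tag{2}$$

For $C=\mathbb R^n$ this is the usual damped Newton method. Since $A$ is convex and $A(0)=0$, the steps $\alpha\ge0$ satisfying (2) form an interval. Thus, if a trial step $\alpha$ satisfies (2) and $\alpha/\beta$ does not, then $\alpha_k=\alpha$.

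Let $W$ be a working set, that is, a set of active lower level constraints containing all those with a positive multiplier. Consider the rational points at which the constraints in $W$ are active and all other multipliers vanish. By (b) and (c), they form the graph of an affine map $y_W$ over a polyhedron $C_W$. Put $f_W(x)=F(x,y_W(x))$. Algorithm 1 of [7] has a threshold $\delta_0>0$, and the part of it that we need is the following.

**Step 1.** Let $I'$ be the set of lower level constraints with slack at most $\delta_0$, and $J'$ the set of those with multiplier greater than $\delta_0$. If $I'$ is the active set and $J'$ is the support of the multiplier, the point is kept. Otherwise it is projected, in the Euclidean norm, onto the rational points at which $I'$ is active and the multipliers outside $J'$ vanish. The projection is accepted if it lowers $F$. Then $W$ is set to the active set.

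**Step 2.** Problem (1) is solved for $f_W$ and $C_W$.

**Step 3.** The Armijo step (2) is taken.

The algorithm has two other branches. One is entered when a projection does not exist or is rejected. The other, which may change $W$ or stop, requires $\nabla F$ to be a linear combination of the constraint gradients of the subproblem. Neither is entered in our examples.

We use the following inequality of Łojasiewicz [8]. *If $\varphi$ is real analytic near $x^*$ and $\varphi(x^*)=0$, then there are $K>0$ and $\vartheta\in(0,1)$ with $|\varphi|^\vartheta\le K\|\nabla\varphi\|$ near $x^*$.* In particular, for every $\varepsilon>0$,

$$|\varphi(x)|\le\varepsilon\|\nabla\varphi(x)\|\quad\text{in some neighborhood of }x^*.\tag{3}$$

**Notations:** $\|\cdot\|$ is the Euclidean norm and $\succeq$ is the semidefinite order. We write $X\asymp Y$ if $X/Y$ lies between two positive constants.

## 3 Methodology

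### 3.1 General Outline of the Construction

Near the origin, the polynomial is essentially $t+\frac12t^2+t^MP(u,v)$. Here $t$ is the first coordinate, and $(u,v)$ is a $t$-dependent rescaling of the other two. The main steps are as follows.

- The Hessian of $P$ is singular at three points $(a,0)$, with $a\in\{0,1,1/\beta\}$. Close to them, the $u$-component of the Newton direction has order $v^{-2}$. The accepted step has order $v^2$, so $t$ moves very slowly.
- When $v^2$ is a power of $\beta$, the iterates jump between $u=0$ and $u=1$. The linearization of two such jumps is zero, so small errors are removed.
- As $t$ decreases, a longer trial step is eventually accepted. It lands at $u=1/\beta$, and the return to $u=0$ multiplies $v$ by $\beta$. This keeps $v^2\asymp t^M$ forever.
- The rescaling is chosen to cancel the mixed derivative that would otherwise destroy convexity.

### 3.2 Construction of the Polynomial

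Put $b=1/\beta$, and call $0$, $1$ and $b$ the nodes. Let $\pi(u)=u(u-1)(u-b)$, $e_0=1$ and $e_1=e_b=-1$. Fix $u_0\in(1/2,b/2)$. For an integer $\ell\ge4$, define the strictly convex polynomial $\psi$ by

$$\psi''(u)=\pi(u)^4\big(1+(u/u_0-1)^{2\ell}\big),\qquad\psi(1/2)=\psi'(1/2)=0.$$

At each node $a$, the sign of $\psi'(a)$ is $-e_a$. Let $\nu_0=\nu_1=1$, and let $\nu_b$ be the integer power of $\beta$ with

$$\beta^4\psi(b)<4\nu_b\psi'(b)\le\beta^3\psi(b).\tag{4}$$

The Armijo test will be governed by the numbers

$$\Theta_a(r)=\nu_a\left(\frac{\psi(a+e_ar)-\psi(a)}{r}+\delta|\psi'(a)|\right),\qquad\theta=\Theta_0(b).$$

**Lemma 3.1** *There is $\ell\ge4$ such that, for every $\delta\in(0,1)$, we have $\theta>0$ and*

$$\max\{\Theta_0(1),\Theta_1(1),\Theta_b(b)\}<\tfrac12\beta^2\theta,\qquad\min\{\Theta_0(b^2),\Theta_1(b),\Theta_b(b^2)\}>2b\theta.$$

*Proof* Let $\ell\to\infty$. All estimates below are uniform in $\delta$. On $[0,1]$ we have $|u-u_0|\le u_0$, so $\psi$ and $\psi'$ stay bounded there. Put $r_1=b-u_0>u_0$. Then $\psi'(b)=O((r_1/u_0)^{2\ell})$.

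In the formula $\psi(z)=\int_{1/2}^z(z-u)\psi''(u)\,du$, keep only a fixed short interval near $z$. For $z=b$ this gives $\psi(b)\to\infty$. Each $z\in\{b^2,\,1-b,\,b-b^2\}$ satisfies $|z-u_0|>r_1$, so for these points it gives $\psi(z)/\psi'(b)\to\infty$. Convexity also gives $\psi(b)\le b\psi'(b)$.

It follows that $\theta=\beta\psi(b)+O(1)$, while $\Theta_0(1)$ and $\Theta_1(1)$ are bounded. For large $\ell$ we have $\psi(0)<\psi(b)$, so $\Theta_b(b)\le\nu_b\psi'(b)\le\beta^3\psi(b)/4$. This proves the first inequality. Next,

$$\Theta_0(b^2)\ge\beta^2(\psi(b^2)-\psi(0)),\qquad\Theta_1(b)\ge\beta(\psi(1-b)-\psi(1)),$$

and, by (4), for large $\ell$,

$$\Theta_b(b^2)\ge\frac{\beta^6\psi(b)}4\left(\frac{\psi(b-b^2)}{\psi'(b)}-b\right).$$

Each of these three bounds, divided by $\psi(b)$, tends to infinity. This proves the second inequality. □

Fix this $\ell$. Put $\gamma_0=\gamma_1=0$ and $\gamma_b=\beta(\beta-1)$, so that $|\gamma_a|\le1/4$. Choose a polynomial $c$ of degree 12, positive on $\mathbb R$, such that at each node $a$,

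$$c(a)=4|\psi'(a)|/\nu_a,\quad c'(a)=\gamma_ac(a),\quad c''(a)=(\tfrac12+2\gamma_a^2)c(a),\quad c'''(a)=0.\tag{5}$$

To obtain $c$, add a large multiple of $\pi^4$ to the Hermite interpolant of these data. The interpolant has degree at most 11 and is positive near the nodes, so the sum is positive everywhere.

**Lemma 3.2** *There are a polynomial $P(u,v)=\psi(u)+\frac12c(u)v^2+v^4P_1(u,v)$, with $P_1$ a polynomial, and a number $\mu>0$ such that*

$$\nabla^2P(u,v)\succeq\mu\operatorname{diag}(v^2,1)\quad\text{on }\mathbb R^2.\tag{6}$$

*Proof* Choose $K\ge16/3$ such that $\psi''(u)\ge2u^2$ whenever $16u^2>3K$. Let $\Gamma(u,v)=u^2v^4+K(v^4+v^8)$. Then $\Gamma_{uu}=2v^4$, $\Gamma_{uv}=8uv^3$ and $\Gamma_{vv}\ge12Kv^2(1+v^4)$. For $v\ne0$,

$$\Gamma_{uu}-\frac{\Gamma_{uv}^2}{\Gamma_{vv}}\ge2v^4-\frac{16u^2}{3K}\,\frac{v^4}{1+v^4}\ge v^4-\tfrac12\psi''(u).$$

Indeed, the subtracted term is at most $v^4$ if $16u^2\le3K$, and at most $u^2\le\psi''(u)/2$ otherwise. Hence $\nabla^2\Gamma\succeq\operatorname{diag}(v^4-\psi''/2,\,0)$ everywhere. Completing a square also gives

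$$\nabla^2(\tfrac12cv^2)\succeq\operatorname{diag}(\tilde Sv^2,\,c/2),\qquad\tilde S=c''/2-2c'^2/c.$$

Define $P=\psi+\frac12cv^2+\Gamma(u,\Lambda v)$ with $\Lambda>0$. Since $\psi''/2+\Lambda^4v^4\ge\Lambda^2\sqrt{2\psi''}\,v^2$, we obtain

$$\nabla^2P\succeq\operatorname{diag}\big((\tilde S+\Lambda^2\sqrt{2\psi''})\,v^2,\ c/2\big).$$

By (5), $\tilde S(a)=(\frac14-\gamma_a^2)c(a)>0$, so $\tilde S$ has a positive lower bound on a neighborhood of the nodes. Outside this neighborhood, $|\tilde S|=O(1+u^{10})$, and $\sqrt{\psi''}$ is at least a positive multiple of $1+u^{10}$ because $\ell\ge4$. Since $\inf c>0$, (6) holds for large $\Lambda$. □

Let $D=\deg P$, $N=2D+1$ and $M=2N+2$. Note that $N\ge6$. For $x=(t,z_1,z_2)$ with $t\ne0$, define $p=(u,v)$ by

$$v=\frac{z_1}{t^2}-\frac{z_2}t,\qquad u=\frac{z_2}t+(M-1)v.$$

Equivalently,

$$x=\big(t,\ t^2(u-(M-2)v),\ t(u-(M-1)v)\big).\tag{7}$$

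Since $M\ge2D+2$, the function $t^MP(u,v)$ is a polynomial in $x$, of degree at most $M$ and divisible by $t^2$. Define

$$f_0(x)=t+\tfrac12t^2+t^MP(u,v),\qquad f(x)=f_0(x)+K_*\|x\|^{4M}.\tag{8}$$

Then $\nabla f(0)=(1,0,0)^T$.

We describe a direction $d$ at $x$ by its first component $d_t$ and by the derivative $\omega=(\omega_u,\omega_v)$ of $p$ along $d$. The map $(d_t,\omega)\mapsto d$ is the Jacobian of (7), and it is invertible for $t\neq0$. The linear map $(z_1/t^2,z_2/t)\mapsto(u,v)$ conjugates $\operatorname{diag}(2,1)$ to

$$B=\begin{bmatrix}M&-(M-1)(M-2)\\1&3-M\end{bmatrix}.$$

Therefore, with $\tau=d_t/t$ and $1+\alpha\tau>0$, the value of $p$ at $x+\alpha d$ is

$$p(\alpha)=(1+\alpha\tau)^{-B}(p+\alpha\omega+\alpha\tau Bp).\tag{9}$$

In particular, $p'(0)=\omega$ and $p''(0)=-2\tau B\omega+\tau^2(B-B^2)p$. Differentiating $t^M(1+\alpha\tau)^MP(p(\alpha))$ at $\alpha=0$ gives

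$$\nabla f_0(x)^Td=(1+t+Mt^{M-1}P)d_t+t^M\nabla P^T\omega,\tag{10}$$

$$d^T\nabla^2f_0(x)d=(1+t^{M-2}h_0)d_t^2+2t^{M-1}d_t(h_1\omega_u+h_2\omega_v)+t^M\omega^T\nabla^2P\,\omega.\tag{11}$$

Here $h_0=M(M-1)P+\nabla P^T(B-B^2)p$ and $(h_1,h_2)=\nabla P^T(MI-B)$. These are polynomials in $p$ of degree at most $D$. The first column of $MI-B$ is $(0,-1)^T$. Hence

$$h_1=-P_v\quad\text{is divisible by }v.\tag{12}$$

**Lemma 3.3** *For large $K_*$, the matrix $\nabla^2f(x)$ is positive definite for every $x\ne0$. In particular, $f$ is strictly convex and coercive.*

*Proof* Insert (6) in (11) and complete the squares in $v\omega_u$ and $\omega_v$. As $M$ is even, for $t\ne0$ we get

$$d^T\nabla^2f_0(x)d\ge(1+t^{M-2}E)d_t^2,\qquad E=h_0-\big((h_1/v)^2+h_2^2\big)/\mu.$$

By (12), $E$ is a polynomial in $p$ of degree at most $2D$. Since $M-2>4D$, the function $t^{M-2}E$ is a polynomial in $x$ that vanishes at the origin. So $\nabla^2f_0\succeq0$ on a ball around the origin, including its points with $t=0$ by continuity.

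Outside this ball, $\|\nabla^2f_0(x)\|=O(\|x\|^{4M-2})$. The Hessian of $\|x\|^{4M}$ is at least $4M\|x\|^{4M-2}I$ everywhere. This proves the claim. □

Fix this $K_*$. The polynomial $f$ depends on $\beta$ but not on $\delta$.

### 3.3 Determination of the Newton Step at an Admissible Point

Fix $\delta\in(0,1)$. Given a point $x$ with $t>0$, a node $a$ and an integer $j$, put

$$\eta=u-a,\qquad\xi=\beta^{-j/2}v-1,\qquad\rho=(1-\delta)\beta^jt^{-M}.$$

We call $x$ *$(a,j)$-admissible* if

$$0<t\le\bar t,\qquad|\eta|+|\xi|\le t^{N-1},\qquad\tfrac12\beta^2\theta\le\rho\le2b\theta,$$

where $\bar t>0$ is small. At such points $v\asymp t^{N+1}$ and $\|x\|=O(t)$. In this subsection, implied constants depend only on $f$, $\beta$ and $\delta$. They do not depend on $x$, $j$ or $\bar t$.

**Lemma 3.4** *Let $\bar t$ be small enough, let $x$ be $(a,j)$-admissible, and let $x^+$ be the next Newton–Armijo iterate for $f$ on $\mathbb R^3$. Then $t-t^+\asymp t^M$. Moreover, one of the following transitions $(a,j)\to(a^+,j^+)$ occurs.*

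*(i) $(0,j)\to(1,j)$, and $\rho\le\theta+O(t)$.*

*(ii) $(0,j)\to(b,j)$, and $\rho\ge\theta-O(t)$.*

*(iii) $(1,j)\to(0,j)$.*

*(iv) $(b,j)\to(0,j+2)$.*

*In each case, the errors of $x^+$ relative to $(a^+,j^+)$ satisfy $|\eta^+|+|\xi^+|=O(|\eta|+|\xi|+t^N)$. In cases (i) and (iii),*

$$\begin{bmatrix}\eta^+\\\xi^+\end{bmatrix}=T_a\begin{bmatrix}\eta\\\xi\end{bmatrix}+O(t^N),\qquad T_a=\begin{bmatrix}1&-2e_a\\-e_a/2&1\end{bmatrix}.\tag{13}$$

*Proof* **The direction.** Write the Newton equations in the coordinates $(d_t,\omega_u,\omega_v)$, using (10) and (11). Multiply the second equation by $t^{-M}$ and the third by $vt^{-M}$. Take $X=(d_t,\,v^2\omega_u,\,v\omega_v)^T$ as the unknown. For $f_0$, the system is

$$\begin{bmatrix}1+t^{M-2}h_0&t^{M-1}h_1/v^2&t^{M-1}h_2/v\\h_1/t&P_{uu}/v^2&P_{uv}/v\\vh_2/t&P_{uv}/v&P_{vv}\end{bmatrix}X=-\begin{bmatrix}1+t+Mt^{M-1}P\\P_u\\vP_v\end{bmatrix}.$$

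The Jacobian of (7) is bounded at admissible points. So the term $K_*\|x\|^{4M}$ changes each entry by $O(t^{4M-2})$ before scaling, and by $O(t^{2M-2})$ after scaling.

By (12), $h_1=O(v)$. Also $\psi''(u)/v^2=O(\eta^4t^{-M})=O(t^{2N-6})=O(t^N)$. Hence, up to $O(t^N)$ in each entry, the system for $f$ is

$$\begin{bmatrix}1&0&0\\0&c''(u)/2&c'(u)\\0&c'(u)&c(u)\end{bmatrix}X=-\begin{bmatrix}1+t\\\psi'(u)\\0\end{bmatrix}.$$

Near the nodes, define

$$S=c''/2-c'^2/c,\qquad\sigma=-\psi'/S,\qquad\gamma=c'/c.$$

By (5), $S(a)=c(a)/4>0$, $\sigma(a)=e_a\nu_a$ and $\gamma(a)=\gamma_a$. The last matrix has determinant $cS$, so its inverse is bounded. Therefore

$$d_t=-1-t+O(t^N),\quad v^2\omega_u=\sigma(u)+O(t^N),\quad v\omega_v=-\gamma(u)\sigma(u)+O(t^N).\tag{14}$$

**The trial points.** For $r\in\{1,b,b^2\}$, let $\alpha=r\beta^j/\nu_a$. These are three consecutive powers of $\beta$, and $\alpha\asymp t^M$, so they are less than 1. Put

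$$s=\frac{r\sigma(u)}{\nu_a(1+\xi)^2}=e_ar+O(|\eta|+|\xi|).$$

We have $\alpha\omega=O(1)$ and $\alpha\tau=O(t^{M-1})=O(vt^N)$. Thus (9) and (14) give

$$u(\alpha)=u+s+O(t^N),\qquad v(\alpha)=v\big(1-s\gamma(u)+O(t^N)\big).\tag{15}$$

The first coordinate of the trial point is $t-\alpha(1+O(t))$.

**The step length.** Consider the contributions of the three parts of $f$ to $A(\alpha)$ in (2). The part $t+t^2/2$ contributes $-(1-\delta)\alpha(1+O(t))$. The part $t^MP$ contributes

$$t^M\big(\psi(a+e_ar)-\psi(a)+\delta r|\psi'(a)|+O(t)\big).$$

The part $K_*\|x\|^{4M}$ contributes $O(t^{4M})$. Hence

$$A(\alpha)=\frac{rt^M}{\nu_a}\big(\Theta_a(r)-\rho+O(t)\big).$$

Now apply Lemma 3.1.

- For $a=1$, the value $r=1$ passes the test and $r=b$ fails.
- For $a=b$, the value $r=b$ passes and $r=b^2$ fails.
- For $a=0$, the value $r=1$ passes and $r=b^2$ fails. If $r=b$ fails, then $\rho\le\theta+O(t)$. If it passes, then $\rho\ge\theta-O(t)$.

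This determines the step in each case and shows that $t-t^+\asymp t^M$. The new node is $a^+=a+e_ar$. The number $1-e_ar\gamma_a$ equals $1$ in cases (i)–(iii) and $\beta$ in case (iv). So (15) gives the stated values of $j^+$ and the general error bound.

**The linearization.** Let $a\in\{0,1\}$ and $r=1$. Then $\psi''(a)=0$, and (5) gives $S'(a)=0$ and $\gamma'(a)=1/2$. Hence $\sigma(u)=e_a+O(\eta^2)$ and $\gamma(u)=\eta/2+O(\eta^2)$. Terms of second order in $(\eta,\xi)$ are $O(t^{2N-2})=O(t^N)$. Thus $s=e_a(1-2\xi)+O(t^N)$, and (15) becomes (13). □

**Theorem 3.1** *For every $\beta\in(0,1)$ there is a coercive, strictly convex polynomial $f$ on $\mathbb R^3$ with the following properties.*

*(i) $\nabla f(0)\ne0$, and $\nabla^2f(x)$ is positive definite for all $x\ne0$.*

*(ii) For every $\delta\in(0,1)$ there is a nonempty open set $U$ such that, for each $x^0\in U$, the Newton–Armijo sequence for $f$ on $\mathbb R^3$ satisfies $x^k\ne0$ for all $k$ and $x^k\to0$.*

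*If $\beta$ is rational, then $f$ can be chosen with rational coefficients.*

*Proof* Take $f$ from (8). Part (i) follows from (8) and Lemma 3.3. For rational $\beta$, all constants in Section 3.2 can be chosen rational.

Let $U$ be the set of points that satisfy, for $a=0$ and some integer $j$,

$$0<t<\bar t,\qquad|\eta|+|\xi|<t^{N-1/2},\qquad\tfrac12\beta^2\theta<\rho<b\theta.$$

This set is open. It is nonempty, since we may take $j$ large, $u=0$, $v=\beta^{j/2}$ and $t$ such that $\rho=\theta$. We claim that, for small $\bar t$, a point of $U$ returns to $U$ after two or four steps, and that all intermediate points are admissible.

Over at most four applications of Lemma 3.4, the first coordinate decreases by a factor $1-O(t)$ and the errors remain $O(t^{N-1/2})$. So the first two admissibility conditions persist. Each step multiplies $\rho$ by a number in $[1,1+O(t)]$, and transition (iv) multiplies it by $\beta^2$ in addition. There are two cases.

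*Case 1: the first transition is (i).* Then $\beta^2\theta/2<\rho\le\theta+O(t)$. The next point is admissible, and transition (iii) follows. After it, $\rho$ still lies in $(\beta^2\theta/2,\,b\theta)$.

*Case 2: the first transition is (ii).* Then $\theta-O(t)\le\rho<b\theta$. The next point is admissible, and transition (iv) follows. After it,

$$\beta^2\theta-O(t)\le\rho\le\beta\theta+O(t).$$

This point is admissible, and transition (ii) is impossible from it because $\beta<1$. So transitions (i) and (iii) follow. After them, $\rho$ lies in $(\beta^2\theta/2,\,b\theta)$.

In both cases the last two transitions are (i) and (iii). Since

$$T_1T_0=\begin{bmatrix}1&2\\1/2&1\end{bmatrix}\begin{bmatrix}1&-2\\-1/2&1\end{bmatrix}=0,$$

formula (13) shows that the final errors are $O(t^N)$. For small $\bar t$, they satisfy the bound in the definition of $U$. This proves the claim.

By induction, all iterates from $U$ are admissible. Their first coordinates satisfy $t_k>0$ and $t_k-t_{k+1}\asymp t_k^M$. Hence $t_k\to0$, and $\|x^k\|=O(t_k)\to0$. □

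**Corollary 3.1** *Fix the parameters of Algorithm 1 of [7] and a bounded set $V\subset\mathbb R^3$. There is an instance of $CQBP$ with $n=3$, $m=1$ and a coercive polynomial $F$, satisfying (a)–(c) and with every $x$ feasible, that has the following property. From every rational point with $x^0\in V$, the algorithm makes no projection and converges to a point that has a feasible descent direction.*

*Proof* Choose an invertible affine map $L$ with $L(V)\subseteq U$, and let $F(x,y)=f(L(x))+y^2$. Let the lower level minimize $y^2/2$ subject to $y\le2\delta_0$, and impose no upper level constraint. Then $y=0$ at all rational points. The slack exceeds $\delta_0$, so Step 1 keeps the point and sets $W=\emptyset$.

The variable $x$ occurs in no constraint of the subproblem, and $\nabla_xF\ne0$ along the sequences of Theorem 3.1. Hence the algorithm generates the Newton–Armijo sequence for $f\circ L$. Both (1) and (2) are affinely invariant, so this sequence converges to $L^{-1}(0)$, where $\nabla(f\circ L)\ne0$. □

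### 3.4 Convergence in Two Variables

The next theorem shows that the dimension in Theorem 3.1 cannot be lowered. The Łojasiewicz inequality is usually applied to the objective under an angle condition, as in Absil et al. [1]. No angle condition is available here, so we apply it to the direction of the gradient.

**Theorem 3.2** *Let $n\le2$, let $f$ be real analytic and strictly convex on $\mathbb R^n$, and let $C$ be closed and convex. Suppose that $\Omega=\{x\in C\mid f(x)\le f(x^0)\}$ is bounded. Then every infinite Newton–Armijo sequence for $f$ on $C$ starting at $x^0$ converges to the minimizer $\hat x$ of $f$ on $C$.*

*Proof* The case $n=1$ reduces to $n=2$ by using $f(x_1)+x_2^2$ on $C\times\{0\}$. Write $g_k=\nabla f(x^k)$ and $H_k=\nabla^2f(x^k)$. These are bounded, since $x^k\in\Omega$. It suffices to show that $f(x^k)\to f(\hat x)$. Suppose instead that $f(x^k)$ decreases to a larger limit. Below, $c_i$ and $K_i$ are positive constants independent of $k$.

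By convexity, $g_k^T(\hat x-x^k)\le-c_1$. So $\|g_k\|$ is bounded away from zero. Comparing $d^k$ in (1) with a small fixed multiple of $\hat x-x^k$ gives

$$\Delta_k:=-g_k^Td^k\ge c_2.$$

Optimality of $d^k$ on the segment $[0,d^k]$ gives $(d^k)^TH_kd^k\le\Delta_k$. By (2), $\alpha_k\Delta_k\to0$, and hence $\alpha_k\to0$.

Moreover, $r_k:=\|x^{k+1}-x^k\|\to0$. Otherwise a subsequence of $(x^k,x^{k+1})$ would converge to a pair $x'\ne x''$ with $f(x')=f(x'')$ and $\nabla f(x')^T(x''-x')=0$. This contradicts strict convexity.

Define

$$q_k=d^k/\|d^k\|,\qquad n_k=g_k/\|g_k\|,\qquad\kappa_k=-n_k^Tq_k\in(0,1].$$

We estimate $\|n_{k+1}-n_k\|$ from above and from below.

**Upper estimate.** We have

$$q_k^TH_kq_k\le\Delta_k/\|d^k\|^2=\kappa_k^2\|g_k\|^2/\Delta_k=O(\kappa_k^2).$$

Since $H_k$ is positive semidefinite and bounded, $\|H_kq_k\|=O(\kappa_k)$. Let $n_k^\perp$ be $n_k$ rotated by a right angle. In the plane, one of $\pm n_k^\perp$ lies within distance $\sqrt2\,\kappa_k$ of $q_k$. Therefore $\|H_kn_k^\perp\|/\|g_k\|\le K_1\kappa_k$.

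For an accumulation point $x^*$, let $\varphi(x)$ be the signed angle from $\nabla f(x^*)$ to $\nabla f(x)$. This function is analytic near $x^*$ and vanishes at $x^*$. At iterates near $x^*$ its gradient is $H_kn_k^\perp/\|g_k\|$.

Fix $\varepsilon>0$. The compact set of accumulation points is covered by finitely many open neighborhoods on which (3) holds for the corresponding $\varphi$. Since $r_k\to0$, for all large $k$ the points $x^k$ and $x^{k+1}$ lie in a common one. Hence

$$\|n_{k+1}-n_k\|\le|\varphi(x^k)|+|\varphi(x^{k+1})|\le\varepsilon K_1(\kappa_k+\kappa_{k+1}).\tag{16}$$

**Lower estimate.** For $x\in\Omega$ and a unit vector $q$, put

$$\chi(r)=f(x+rq)-f(x)-r\nabla f(x)^Tq,$$

and let $a_2,a_3,\dots$ be its Taylor coefficients at $0$. They do not all vanish, because $f$ is analytic and strictly convex. By compactness, there is $i_0$ with $\sum_{i=2}^{i_0}|a_i|\ge c_3$ for all such $x$ and $q$.

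Put $R(r)=\sum_{i=2}^{i_0}|a_i|r^i$, so that $R(r)\ge c_3r^{i_0}$ for $0\le r\le1$. By equivalence of norms on polynomials of degree at most $i_0$, the maximum modulus of the Taylor polynomial on $[0,r]$ is $\asymp R(r)$. The remainder is $O(r^{i_0+1})$, and $\chi$ is nonnegative and increasing for $r\ge0$. So $\chi(r)\asymp R(r)$ for small $r>0$, uniformly in $x$ and $q$. Consequently,

$$\chi(r/\beta)\le K_2\chi(r)\quad\text{for small }r>0.\tag{17}$$

Take $x=x^k$ and $q=q_k$ with $k$ large. As $\alpha_k<1$, the step $\alpha_k/\beta$ was rejected. This means that $\chi(r_k/\beta)>(1-\delta)(r_k/\beta)\kappa_k\|g_k\|$. By convexity and (17),

$$(g_{k+1}-g_k)^Tq_k=\chi'(r_k)\ge\chi(r_k)/r_k\ge c_4\kappa_k.$$

Since $\|g_k\|/\|g_{k+1}\|\to1$, for large $k$ we obtain

$$(n_{k+1}-n_k)^Tq_k=\frac{(g_{k+1}-g_k)^Tq_k}{\|g_{k+1}\|}-\kappa_k\left(\frac{\|g_k\|}{\|g_{k+1}\|}-1\right)\ge c_5\kappa_k.\tag{18}$$

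Choose $\varepsilon=c_5/(3K_1)$. Then (16) and (18) give $\kappa_{k+1}\ge2\kappa_k$ for all large $k$. This is impossible, since $0<\kappa_k\le1$. □

**Remark 3.1**

1. Theorem 3.2 applies to $f_W$ on $C_W$. Let $F$ be analytic with a bounded initial level set, and let $n\le2$. Then an infinite run of the scheme that eventually keeps one working set and makes no projection converges to the minimizer on that piece.
2. The proof of Theorem 3.4 of [7], on which Theorem 3.5 there relies, passes to a convergent subsequence of the directions. In our example the directions are unbounded, by (7) and (14).
3. If the Hessian is positive definite throughout a bounded initial level set, Newton's method with Armijo backtracking converges [12]. So the single singular point in Theorem 3.1 cannot be dispensed with.

## 4 Experience with the δ-Active Search

The following example shows that the absence of projections in Remark 3.1(1) is essential.

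**Example 4.1** *Consider the following $CQBP$ with $x=(t,u)$:*

$$\begin{aligned}\min_{t,u}\quad&F(t,u,y)=t+t^2+ut^2+(t^2+u^2)^2+y^2\\\text{subject to}\quad&y\in\operatorname*{argmin}_{y'}\{\tfrac12(y'-u)^2\mid y'\le0\}.\end{aligned}$$

Every $x$ is feasible, and (b) and (c) hold. The lower level solution is $y=\min\{u,0\}$, with multiplier $\lambda=\max\{u,0\}$. The Hessian of $F$ with respect to $(t,u)$ is

$$\begin{bmatrix}2+2u+4u^2+12t^2&2t+8tu\\2t+8tu&4t^2+12u^2\end{bmatrix}.$$

Its first entry is positive. Its determinant is

$$12u^2(2+2u+4u^2)+t^2(4-24u+96u^2)+48t^4,$$

which is positive unless $t=u=0$. So $F$ is strictly convex, and it is coercive. The origin is not a local minimizer, since $(-1,0,0)$ is a feasible descent direction there.

**Theorem 4.1** *For every choice of the parameters of Algorithm 1 of [7], there is $\bar t>0$ with the following property. On Example 4.1, the algorithm converges to the origin from every rational point with $0<t<\bar t$ and $0<u<\delta_0$.*

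*Proof* We follow one iteration from such a point $(t,u,0)$.

*Step 1.* The lower level constraint is active, and its multiplier $u$ lies in $(0,\delta_0)$. So the point is projected onto the set where this constraint is active with zero multiplier, which is the line $u=y=0$. The projection $(t,0,0)$ is accepted, because it lowers $F$ by $ut^2+2t^2u^2+u^4>0$.

*Step 2.* The working set consists of the single constraint, so $y_W=0$ and $C_W=\{u\ge0\}$. The unconstrained Newton direction for $f_W$ at $(t,0)$ is

$$d_t=-\frac{1+\frac32t+4t^3}{1+12t^2},\qquad d_u=\frac{1+t-2t^3}{2t(1+12t^2)}.$$

For small $t$ we have $d_u>0$, so this direction solves the subproblem.

*Step 3.* The variable $t$ occurs in no constraint of the subproblem, and $\partial F/\partial t>0$. Hence the Armijo step is taken. We have $\nabla f_W^Td=-1+O(t)$, and, for fixed $r>0$,

$$A(rt^{4/3})=t^{4/3}\big(r^4/16-(1-\delta)r+O(t^{2/3})\big).$$

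For small $t$, this is negative at $r=2(1-\delta)^{1/3}$ and positive at $r=3$. So the accepted step satisfies

$$2\beta(1-\delta)^{1/3}t^{4/3}\le\alpha\le3t^{4/3}.$$

The new point $(t^+,u^+,0)$ therefore has $t-t^+\asymp t^{4/3}$ and $u^+\asymp t^{1/3}$. For small $\bar t$ it again satisfies $0<t^+<\bar t$ and $0<u^+<\delta_0$. By induction, $t_k\to0$ and $u_k\to0$. □

Without the projections, the Newton–Armijo iteration on the same piece converges to the minimizer of that piece, by Theorem 3.2. The failure is thus caused by the step that was added to secure global convergence. It repeatedly returns the iterate to a line on which the Hessian is nearly singular.

## 5 Conclusion

Strict convexity does not guarantee convergence of the descent scheme of [7] to a local minimizer, even for polynomial objectives and almost every initial point. For Newton's method with Armijo backtracking on coercive, strictly convex polynomials, false convergence is impossible in two variables and can occur from an open set in three. With the $\delta$-active search, it can occur from an open set with two upper level variables and degree four.

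All statements concern exact arithmetic. The polynomial of Theorem 3.1 depends on $\beta$ and has a large degree, and we have not determined the least possible degree. Bounding the directions, as trust region methods do [5], removes the mechanism behind both examples.
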